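# HOW MANY CYCLES MUST BE EXCLUDED? AN AREA DICHOTOMY FOR SOLUTION EXISTENCE WITHOUT CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Weierstrass theorem for bifunctions gives solutions on nonconvex compact sets once cycles of every length are excluded. We determine when a bounded length is enough for variational inequalities with operator $(-q(x,t),1)$ on a cylinder $\Omega\times\mathbb R$. Here $q$ takes values in a prescribed Borel set $S\subset\mathbb R^d$. It is bounded and Lipschitz in $t$, locally uniformly in $x$, and may be discontinuous in $x$. If $\Omega$ ranges over all relatively open convex sets, only two cases occur. When every planar projection of $S$ has zero area, excluding cycles of length two gives a continuous quasiconcave potential and a solution on every nonempty compact set. Otherwise no finite length suffices. For open $\Omega$, the first conclusion holds if $S$ has zero area on every $C^1$ surface, and the second holds if it has positive area on some $C^2$ surface. As a consequence, we characterize the Borel ranges for which monotonicity on convex sets implies cyclic monotonicity, extending the Saks–Yu theorem on finite ranges. For finite $S$, the Lipschitz assumption can be replaced by closedness of the graph together with a strict form of the two-cycle condition.

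**Key words.** Weierstrass theorem for bifunctions, cyclic anti-quasimonotonicity, variational inequalities, cyclic monotonicity, revealed preference, unrectifiable sets

**AMS subject classifications.** 49J40, 47H05, 26B25, 28A75, 91B42

## 1. Introduction

Khanh and Quan [13] proved that an equilibrium problem on a compact set is solvable if its bifunction $\Phi$ has closed upper level sets in the first variable and is *cyclically anti-quasimonotone*. The latter means that there is no cycle
$$\Phi(\xi_1,\xi_2)<0,\quad \Phi(\xi_2,\xi_3)<0,\quad\dots,\quad \Phi(\xi_m,\xi_1)<0. \tag{1.1}$$
Their theorem is closely related to the maximal-element theorems in [5], [22], and it needs no convexity. The cyclic assumption cannot be weakened if solutions are wanted on all compact sets, because the points of a cycle form a compact set without a solution. However, it consists of infinitely many conditions, one for each $m$. The question addressed here is when finitely many of them imply the rest.

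For price equilibria, one of the applications in [13], this is the old question of when the weak axiom of revealed preference implies Houthakker's strong axiom [11]. The implication holds for two goods [18] and fails for three [9]. In general no bounded length suffices [20]. For Lipschitz or smoother data, the missing condition is the symmetry of a matrix of derivatives; see [6], [10], [12], [14]. De Pascale and Pegon [7] recently obtained quasiconvex potentials without any regularity, but they assume that cycles of all lengths are absent.

A different positive result is due to Saks and Yu [19]: a monotone map with finitely many values on a convex set is cyclically monotone. Further proofs and studies of the admissible domains can be found in [3], [4], [15]. For infinite ranges, the criterion in [3] adds the vanishing of line integrals around small triangles.

We show that the deciding quantity is the *area of the set of values*. Consider variational inequalities whose operator has a positive last component on a convex cylinder, and normalize that component to one. Suppose that the operator is bounded and Lipschitz along the axis, locally uniformly on the base. Our main result, Theorem 4.2, allows bases of any dimension. It states that length two suffices if all planar projections of the set of values are null, and that no finite length suffices otherwise. The second part applies even to totally disconnected sets of values. Theorem 3.5 treats finitely many values without the Lipschitz assumption, under a closed-graph form of the weak axiom.

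The positive part integrates along segments, following Hurwicz and Uzawa [12], and uses the fine properties of monotone maps [1], [16]. The negative part combines Perron's method with a theorem of Uy [21] on Lipschitz holomorphic functions.

Section 2 fixes the setting. Section 3 contains the positive results, and section 4 contains their converse and the dichotomy. Section 5 gives applications to monotone operators, fixed points, and demand with indivisible goods. Section 6 records what remains open.

We write $|\cdot|$ for the Euclidean norm and $B(z,r)$ for a closed ball. *Area* is two-dimensional Hausdorff measure, and a *surface* is a two-dimensional submanifold. A map $T$ is *$k$-cyclically monotone* if $\sum_{i=1}^m\langle T(x_i),x_{i+1}-x_i\rangle\le0$ whenever $m\le k$ and $x_{m+1}=x_1$. It is *monotone* if this holds for $k=2$, and *cyclically monotone* if it holds for all $k$. We use the following known facts.

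* **(F1)** A monotone map on an open subset of $\mathbb R^n$ is locally bounded, locally of bounded variation, and differentiable almost everywhere. Its differential is the density of the absolutely continuous part of its distributional derivative [1], [2], [16].
* **(F2)** An upper semicontinuous monotone map on $\mathbb R^n$ with nonempty compact convex values is maximal monotone. If its inverse is bounded on bounded sets, then this inverse has nonempty values and is single-valued on a dense set [17, Chapter 12].
* **(F3)** A cyclically monotone map is contained in the subdifferential of a proper lower semicontinuous convex function. In particular, a cyclically monotone linear map is symmetric [17, Chapter 12].
* **(F4)** If a compact set $W\subset\mathbb C$ has positive area, there is a nonconstant bounded Lipschitz function on $\mathbb C$ that is holomorphic outside $W$ [21].

## 2. Cycles, leaves, and potentials

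Let $\Omega\subset\mathbb R^d$ be nonempty, convex, and relatively open. Put $Z=\Omega\times\mathbb R$, and write $\xi=(x,t)$ and $\xi'=(x',t')$. A *field* is a map $q:Z\to\mathbb R^d$. Its bifunction is
$$\Phi(\xi,\xi')=t'-t-\langle q(\xi),x'-x\rangle .$$
For $X\subset Z$ we consider the problem

$$\text{(VI)}\qquad \text{find } \bar\xi\in X \text{ such that } \Phi(\bar\xi,\xi)\ge0 \text{ for all } \xi\in X.$$

Every variational inequality whose operator has a positive last component takes this form after division by that component. An *$m$-cycle* of $q$ is a family satisfying (1.1).

**DEFINITION 2.1.** *A field $q$ is* admissible *if, for each compact $K\subset\Omega$, there is $L$ such that*
$$|q(x,t)|\le L,\qquad |q(x,t)-q(x,t')|\le L|t-t'|\qquad(x\in K,\ t,t'\in\mathbb R).$$

Neither continuity nor measurability in $x$ is assumed. The next definition is stated for set-valued maps and includes the case $Q=\{q\}$.

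**DEFINITION 2.2.** *Let $Q:Z\rightrightarrows\mathbb R^d$ have nonempty values.*

(a) *A* leaf *over a relatively open convex set $U\subset\Omega$ of the same dimension as $\Omega$ is a convex function $u:U\to\mathbb R$ such that $Q(x,u(x))\subset\partial u(x)$ for all $x\in U$. When $U$ is not mentioned, $U=\Omega$.*

(b) *A* potential *is a continuous quasiconcave function $f:Z\to\mathbb R$ with the following property. If $p\in Q(\xi)$ and $t'-t-\langle p,x'-x\rangle\le0$, then $f(\xi')\le f(\xi)$, and the second inequality is strict when the first is.*

**PROPOSITION 2.3.** *If exactly one leaf passes through each point of $Z$, then $Q$ has a potential. A field with a potential has no cycles, and its problem* (VI) *is solvable on every nonempty compact $X\subset Z$.*

*Proof.* Leaves are continuous and have disjoint graphs, so they are totally ordered. Fix $x_0\in\Omega$. Let $u_\xi$ be the leaf through $\xi$, and put $f(\xi)=u_\xi(x_0)$. The sets $\{f\ge c\}$ and $\{f\le c\}$ are the epigraph and the hypograph of the leaf through $(x_0,c)$. Hence $f$ is continuous and quasiconcave. The remaining property follows from $u_\xi(x')\ge t+\langle p,x'-x\rangle$.

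A potential would decrease strictly along a cycle, so there is no cycle. Any minimizer of the potential on $X$ solves (VI). ∎

*Remark* 2.4. Suppose that $q$ does not depend on $t$. Then
$$\sum_i\Phi(\xi_i,\xi_{i+1})=-\sum_i\langle q(x_i),x_{i+1}-x_i\rangle,$$
and the $t_i$ can be chosen to make all terms on the left equal. Thus $q$ has no cycles of length at most $k$ if and only if it is $k$-cyclically monotone.

## 3. When cycles of length two suffice

For $r=1,2$, we call $S\subset\mathbb R^d$ *$C^r$-thin* if it meets every $C^r$ surface in a set of zero area. The $C^1$-thin sets are the purely 2-unrectifiable sets, that is, those meeting every Lipschitz image of $\mathbb R^2$ in a set of zero area [8, 3.2.29]. They include all sets of zero area, and in particular countable unions of rectifiable curves.

**THEOREM 3.1.** *Let $\Omega$ be open, and let $q$ be an admissible field with values in a $C^1$-thin set. If $q$ has no 2-cycles, then it has a potential. Consequently, $\Phi$ is cyclically anti-quasimonotone and* (VI) *is solvable on every nonempty compact subset of $Z$.*

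The assumptions of this theorem are in force in the next three lemmas. The constants $L$ and $C$ may depend on a compact convex subset of $\Omega$ whose interior contains the points considered.

**LEMMA 3.2.** *We have*
$$\langle q(\xi')-q(\xi),x'-x\rangle\ge-L\,|\Phi(\xi,\xi')|\,|x'-x|. \tag{3.1}$$
*Moreover, $q$ is locally of bounded variation and differentiable almost everywhere, and the matrix*
$$M=D_xq+(\partial_tq)\,q^{T}$$
*is symmetric almost everywhere.*

*Proof.* Put $a=\Phi(\xi,\xi')$ and $\xi''=(x',t'-a-\varepsilon)$, where $\varepsilon>0$. Then $\Phi(\xi,\xi'')=-\varepsilon$, so $\Phi(\xi'',\xi)\ge0$. Adding these two relations gives
$$\langle q(\xi'')-q(\xi),x'-x\rangle\ge-\varepsilon .$$
Since $|q(\xi'')-q(\xi')|\le L(|a|+\varepsilon)$, we obtain (3.1) as $\varepsilon\to0$.

As $|a|\le(1+L)|\xi'-\xi|$, it follows that
$$\langle q(\xi')-q(\xi),x'-x\rangle\ge-C|\xi'-\xi|^2. \tag{3.2}$$
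Thus $\xi\mapsto(q(\xi),0)+C\xi$ is monotone locally in $\mathbb R^{d+1}$, and (F1) applies. At a point of differentiability, take $\xi'=\xi+s(v,\langle q(\xi),v\rangle)$ in (3.1). Then $a=0$, and letting $s\to0$ yields $\langle Mv,v\rangle\ge0$ for all $v$.

We claim that $\operatorname{rank}Dq\le1$ almost everywhere. Otherwise there is a measurable set $E$ of positive measure on which $q$ is Lipschitz [8, 3.1.8] and on which two fixed partial derivatives of $q$ are linearly independent. By Fubini's theorem, some plane $\Pi$ parallel to the corresponding coordinate directions meets $E$ in positive area. By the area formula, the Lipschitz image $q(E\cap\Pi)$ has positive area. This contradicts thinness.

Hence, almost everywhere, $M=bc^T$ for some vectors $b,c$. The inequality $\langle b,v\rangle\langle c,v\rangle\ge0$ for all $v$ forces $b$ and $c$ to be linearly dependent. So $M$ is symmetric. ∎

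**LEMMA 3.3.** *Let $x,y\in\Omega$, $e=y-x$, and $x_r=x+re$ for $0\le r\le1$.*

(a) *For all but countably many $r$, the function $\langle q(\cdot),e\rangle$ on $Z$ is continuous at $(x_r,t)$ for every $t$.*

(b) *For each $c\in\mathbb R$, the equation*
$$w'(r)=\langle q(x_r,w(r)),e\rangle,\qquad w(0)=c, \tag{3.3}$$
*has a unique absolutely continuous solution. Along this solution, the right-hand side is nondecreasing on $[0,1]$.*

*Proof.* (a) Fix $t$. Let $\sigma^-(r)$ and $\sigma^+(r)$ be the lower and upper semicontinuous envelopes of $\langle q,e\rangle$, evaluated at $(x_r,t)$. By (3.2) and local boundedness,
$$\sigma^+(r)+Cr\le\sigma^-(r')+Cr'\qquad(r<r').$$
The intervals $]\sigma^-(r)+Cr,\sigma^+(r)+Cr[$ are therefore disjoint, and only countably many are nonempty. Apply this to rational $t$, and use the Lipschitz condition for the other values of $t$.

(b) By (a), the right-hand side is measurable in $r$. It is bounded and Lipschitz in $w$, so there is a unique solution. Put $\sigma(r)=\langle q(x_r,w(r)),e\rangle$. For $r<r'$, (3.1) gives
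$$\sigma(r')-\sigma(r)\ge-L|e|\,\Big|\int_r^{r'}(\sigma(s)-\sigma(r))\,ds\Big|.$$
The right-hand side is at least $-C(r'-r)$, so $\sigma$ has bounded variation. It is then also at least $-L|e|(r'-r)\operatorname{Var}(\sigma;[r,r'])$. Summing over partitions of a subinterval, with mesh tending to zero, shows that $\sigma$ is nondecreasing. ∎

Write $\tau_{xy}(c)=w(1)$. By Gronwall's inequality, $\tau_{xy}$ is Lipschitz in $c$.

**LEMMA 3.4.** *For all $x_0,y_0,y_1\in\Omega$, we have $\tau_{y_0y_1}\circ\tau_{x_0y_0}=\tau_{x_0y_1}$.*

*Proof.* For collinear points this follows from uniqueness in (3.3). Assume that the points span a triangle $\Delta$.

*Step* 1. Let $q^\varepsilon$ be the standard mollification of $q$ in $(x,t)$. Form $M^\varepsilon$ from $q^\varepsilon$ as in Lemma 3.2, and put $\Theta^\varepsilon=M^\varepsilon-(M^\varepsilon)^T$. We show that
$$\Theta^\varepsilon\to0\quad\text{in }L^1_{\rm loc}(Z). \tag{3.4}$$

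Work in a small box and fix $i<j$. Regard the components $i,j$ of $q^\varepsilon+(C+1)x$ as a function of $(x_i,x_j)$, with the other variables fixed. By (3.2), this planar map is strongly monotone, and hence injective. Its derivative $N$ satisfies
$$\det N=\det\tfrac12(N+N^T)+\tfrac14(N_{12}-N_{21})^2\ge\tfrac14(\partial_jq_i^\varepsilon-\partial_iq_j^\varepsilon)^2 .$$
The integral of $\det N$ is the area of the image, which is bounded independently of $\varepsilon$ and of the fixed variables. Thus the distribution $\partial_jq_i-\partial_iq_j$ belongs to $L^2_{\rm loc}$. In particular it has no singular part, and by (F1) it equals the pointwise expression. Its mollifications converge to it in $L^1_{\rm loc}$.

The functions $q^\varepsilon$ and $\partial_tq^\varepsilon$ are locally uniformly bounded and converge almost everywhere to $q$ and $\partial_tq$. So $\Theta^\varepsilon\to M-M^T=0$, which is (3.4).

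*Step* 2. Fix a bounded interval $I$ of initial values. All solutions considered below take values in one bounded interval $J$. By (3.4) and Fubini's theorem, applied to translates of $\Delta$, there are $\varepsilon_n\to0$ and $z_n\to0$ such that the fields $q_n(x,t)=q^{\varepsilon_n}(x+z_n,t)$ satisfy
$$\int_{\Delta\times J}|\Theta_n|\to0. \tag{3.5}$$
Let $\tau^n$ be defined by (3.3) for $q_n$. Lemma 3.3(a), dominated convergence, and Gronwall's inequality give $\tau^n_{xy}\to\tau_{xy}$ pointwise for each side of $\Delta$. The Lipschitz constants of these maps are uniformly bounded.

*Step* 3. Put $Y(r,\theta)=x_0+r\big((1-\theta)y_0+\theta y_1-x_0\big)$. Let $w(r,\theta,c)$ solve $w_r=\langle q_n(Y,w),Y_r\rangle$ with $w(0,\theta,c)=c$, and set
$$h=w_\theta-\langle q_n(Y,w),Y_\theta\rangle .$$
Then $h=0$ at $r=0$, and differentiation gives
$$h_r=\langle\partial_tq_n,Y_r\rangle h+\langle\Theta_nY_\theta,Y_r\rangle .$$
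Since $\Theta_n$ is skew-symmetric,
$$|h(1,\theta,c)|\le C\int_0^1|\Theta_n(Y,w)|\,|Y_r\wedge Y_\theta|\,dr .$$
The function $\theta\mapsto w(1,\theta,c)$ solves the equation for $q_n$ along $[y_0,y_1]$ with error $h(1,\theta,c)$. Also, $w_c\ge e^{-C}$. Gronwall's inequality and the change of variables $(r,\theta,c)\mapsto(Y,w)$ therefore give
$$\int_I\big|\tau^n_{y_0y_1}(\tau^n_{x_0y_0}(c))-\tau^n_{x_0y_1}(c)\big|\,dc\le C\int_I\!\int_0^1|h(1,\theta,c)|\,d\theta\,dc\le C\int_{\Delta\times J}|\Theta_n| .$$
By (3.5), the asserted identity holds for almost every $c\in I$. By continuity it holds for every $c\in I$. ∎

*Proof of Theorem* 3.1. Given $(x_0,t_0)$, define $u(y)=\tau_{x_0y}(t_0)$. By Lemma 3.4, the restriction of $u$ to any segment solves (3.3). Lemma 3.3(b) shows that $u$ is convex and that
$$u(y)\ge u(x)+\langle q(x,u(x)),y-x\rangle\qquad(x,y\in\Omega).$$
Thus $u$ is a leaf. Any leaf solves (3.3) on segments, so $u$ is the only leaf through $(x_0,t_0)$. Proposition 2.3 completes the proof. ∎

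An admissible field with finitely many values cannot depend on $t$. For finite sets, the next theorem allows this dependence.

**THEOREM 3.5.** *Let $S$ be finite, and let $Q:Z\rightrightarrows S$ have nonempty values and a closed graph. Then $Q$ has a potential if and only if, for all $p\in Q(\xi)$ and $p'\in Q(\xi')$,*
$$t'-t-\langle p,x'-x\rangle<0\quad\Longrightarrow\quad t-t'-\langle p',x-x'\rangle>0. \tag{3.6}$$

*Proof.* Necessity is immediate from Definition 2.2. For sufficiency, we work in the affine hull of $\Omega$ and verify the assumption of Proposition 2.3.

*Local leaves.* Fix $\xi_0=(x_0,t_0)$ and put
$$u_0(x)=t_0+\max_{p\in Q(\xi_0)}\langle p,x-x_0\rangle .$$
For $\xi$ near $\xi_0$ we have $Q(\xi)\subset Q(\xi_0)$. Write $\alpha(p)=t-t_0-\langle p,x-x_0\rangle$, so that $t-u_0(x)=\min_{Q(\xi_0)}\alpha$. Let $p'\in Q(\xi)$. By (3.6), if this minimum is negative, then $\alpha(p')<0$. By (3.6) with the roles exchanged, if $\alpha(p')>0$, then the minimum is positive. The minimum is also at most $\alpha(p')$. Therefore
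$$t=u_0(x)\quad\Longleftrightarrow\quad t=t_0+\langle p',x-x_0\rangle . \tag{3.7}$$
In particular, $u_0$ is a leaf over a small ball around $x_0$.

If $u$ is another local leaf through $\xi_0$, the subgradient inequalities at $x_0$ give $u\ge u_0$. For $x$ near $x_0$ and $p'\in Q(x,u(x))$, the subgradient inequality at $x$ gives
$$u(x)\le t_0+\langle p',x-x_0\rangle\le u_0(x).$$
By connectedness, two leaves that agree at one point agree on the intersection of their domains.

*Continuation.* Let $u$ be a leaf over $U$, where $\overline U$ is a compact subset of $\Omega$. Since $S$ is bounded, $u$ is Lipschitz and extends to $\overline U$. Take a boundary point $x_0$ of $U$ and put $t_0=u(x_0)$. There are points $x^n\to x_0$ in $U$ and a single $p'$ that belongs to all the sets $Q(x^n,u(x^n))$. The subgradient inequalities show that $u(x^n)-\langle p',x^n\rangle$ is constant. It therefore equals $t_0-\langle p',x_0\rangle$. By (3.7), $u(x^n)=u_0(x^n)$ for large $n$. Hence $u$ agrees with the local leaf $u_0$ on their common domain.

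If two open balls centered in $\overline U$ intersect, their intersection meets the segment joining the centers, and hence meets $U$. The local leaves at the boundary points thus agree on overlaps. They extend $u$ to a locally convex function on a neighborhood of $\overline U$, and so to a leaf over a convex neighborhood of $\overline U$.

Now fix $(\bar x,\bar t)\in Z$ and a relatively open convex neighborhood $K$ of $\bar x$ with compact closure in $\Omega$. Consider the set of $r\in\,]0,1]$ for which a leaf through $(\bar x,\bar t)$ exists over $\bar x+r(K-\bar x)$. This set is nonempty. It is closed by uniqueness and open by continuation, so it contains $1$. Exhausting $\Omega$ by such sets $K$ gives the required unique leaf. ∎

Some assumption on the dependence on $t$ is needed in both theorems, even for four values.

*Example* 3.6. Let $e_1,e_2,e_3\in\mathbb R^2$ be unit vectors with zero sum, with indices taken modulo 3. The functions $g_j(x,t)=t-\langle e_j,x\rangle$ are linear coordinates on $\mathbb R^3$, and their sum is $3t$. Put
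$$\beta(s)=\min\{s,2s\},\qquad d_j=g_j-\beta(g_{j+1}).$$
The $d_j$ are not all negative, since their sum is nonnegative. If $t>0$, they are not all positive either. Indeed, some $g_i$ is positive, and we would get $g_i<g_{i-1}<g_{i-2}<g_i$. So for $t>0$ we can choose $j$ with $d_j\le0\le d_{j-1}$ and set $q=e_j$. For $t\le0$, set $q=0$.

A 2-cycle cannot join points with the same value of $q$. It cannot contain a point with $t\le0$, since its other point would then also have $t\le 0$. A 2-cycle with $q(\xi)=e_j$ and $q(\xi')=e_{j+1}$ would give
$$g_j(\xi')<g_j(\xi)\le\beta(g_{j+1}(\xi))<\beta(g_{j+1}(\xi'))\le g_j(\xi').$$
Thus there are no 2-cycles. Now define $\xi_j$ by $(g_{j-1},g_j,g_{j+1})=(-3,-2,6)$. Then $q(\xi_j)=e_j$ and $\Phi(\xi_j,\xi_{j+1})=-1$ for each $j$, which is a 3-cycle.

## 4. Sets of positive area and the dichotomy

If $S\subset\mathbb R^2$ contains a disc, a small rotation gives a field with long cycles and no short ones. A general set of positive area may be totally disconnected, and then every nonconstant field with values in it is discontinuous. We construct a monotone map that rotates slightly on the set and jumps across its gaps.

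**THEOREM 4.1.** *Let $S\subset\mathbb R^d$ be a Borel set that is not $C^2$-thin, and let $k\ge2$. There are an open ball $\Omega\subset\mathbb R^d$ and a bounded map $q:\Omega\to S$ that is $k$-cyclically monotone but not cyclically monotone.*

*Proof. Step* 1 (*a Lipschitz map with localized curl*). After a rigid motion, we may assume that
$$\gamma(W)\subset S\cap B(0,\tfrac12),\qquad \gamma(w)=(w,g(w)).$$
Here $W\subset\mathbb R^2$ is compact with positive area, and $g:\mathbb R^2\to\mathbb R^{d-2}$ is a compactly supported $C^2$ map with $\|Dg\|\le1$ and $\|D^2g\|\le K$. For $d=2$, the map $g$ is absent. Let $\pi$ be the projection onto the first two coordinates, and put $\eta=1/(200k)$.

By the density theorem and Egorov's theorem, there is a compact set $W'\subset W$ of positive area on which the density of $W$ tends to one uniformly. Hence
$$\sup_{w\in B(z,r)}\operatorname{dist}(w,W)=o(r)\quad\text{as }r\to0,\text{ uniformly for }z\in W'. \tag{4.1}$$
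Choose $r_0>0$ so that the left-hand side is at most $\eta r$ for $r\le r_0$.

Apply (F4) to $W'$ to obtain a function $F$. By Liouville's theorem, $\bar\partial F\ne0$. The vector field $V=(\operatorname{Re}F,-\operatorname{Im}F)$ satisfies $2\bar\partial F=\operatorname{div}V-i\operatorname{curl}V$. After multiplying $F$ by a suitable complex constant, we may assume that $V$ is $\eta$-Lipschitz and that $\operatorname{curl}V$ is nonzero and supported in $W'$. Set
$$H(y)=y+(V(\pi y),0).$$
This map is $2$-Lipschitz and strongly monotone with modulus $\frac12$. It is a gradient on every open convex set disjoint from $\pi^{-1}(W')$.

*Step* 2 (*an envelope*). Put $S_1=\gamma(W)\cup\{|y|\ge2\}$. Let $\mathcal A$ consist of the functions $\varphi:\mathbb R^d\to\mathbb R$ such that $\varphi\le0$ on $S_1$ and
$$r\mapsto\varphi(y+re)+\int_0^r\langle H(y+se),e\rangle\,ds\quad\text{is convex for all }y,e. \tag{4.2}$$
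The zero function belongs to $\mathcal A$. For $\varphi\in\mathcal A$, the function $\varphi+|\cdot|^2$ is convex, so $\varphi\le4$. Thus $\bar\varphi=\sup\mathcal A$ belongs to $\mathcal A$, is nonnegative, and vanishes on $S_1$.

Let $\chi$ be a smooth function equal to one on $B(0,1)$ and supported in $B(0,2)$. For a sufficiently small $c>0$, the functions $c\chi(y)\langle\nu,y-\gamma(\pi y)\rangle$ belong to $\mathcal A$ for all unit vectors $\nu\in\ker\pi$. Indeed, they vanish on $S_1$ and have Hessians of norm at most $\frac12$. Hence
$$\bar\varphi(y)\ge c\,|y-\gamma(\pi y)|\qquad(|y|\le1). \tag{4.3}$$

Define
$$G(y)=H(y)+\partial(\bar\varphi+|\cdot|^2)(y)-2y .$$
If $x\in G(y+re)$, then $\langle x,e\rangle$ is a subgradient at $r$ of the convex function (4.2) for $\bar\varphi$. So $G$ is monotone. We have $H(y)\in G(y)$ on $S_1$, and $G(y)=\{H(y)\}$ for $|y|>2$. By (F2), $G^{-1}$ has nonempty values and is single-valued on a dense set. On any open convex set where $H=\nabla h$, the function $\bar\varphi+h$ is convex and has subdifferential $G$.

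For $y_0\in S_1$ and $x\in G(y)$, the subgradient inequality on $[y_0,y]$ and the strong monotonicity of $H$ give
$$\langle x-H(y_0),y-y_0\rangle\ge\bar\varphi(y)+\tfrac14|y-y_0|^2. \tag{4.4}$$
Choose $w_*\in W'$ at which $V$ is differentiable and $DV(w_*)$ is not symmetric. Put $y_*=\gamma(w_*)$. Choose $\delta\in\,]0,\frac12[$ with
$$5\delta<c,\qquad4\delta\le r_0,\qquad6\delta K\le1 .$$
Let $\Omega$ be the open ball with center $H(y_*)$ and radius $\delta/4$. By (4.4), $G^{-1}(\Omega)\subset B(y_*,\delta)$.

*Step* 3 (*a selection with values in $S$*). Let $x\in\Omega$ and suppose that $G^{-1}(x)=\{y\}$. We claim that $y\in\gamma(W)$. Assume the contrary. Since $|y|<1$, we then have $y\notin S_1$.

If $\pi y\in W'$, take $y_0=\gamma(\pi y)$ in (4.4). By (4.3), $|x-H(y_0)|\ge c$. But $|y_0-y_*|\le2\delta$, so $|x-H(y_0)|\le5\delta<c$, a contradiction.

If $\pi y\notin W'$, choose an open ball around $y$ that misses both $S_1$ and $\pi^{-1}(W')$. On this ball write $H=\nabla h$ and $\psi=\bar\varphi+h$. The convex function $\psi-\langle x,\cdot\rangle$ has $y$ as its only minimizer there. For small $\varepsilon>0$, the function
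$$\tilde\psi=\max\{\psi,\ \psi(y)+\langle x,\cdot-y\rangle+\varepsilon\}$$
is convex and equals $\psi$ outside a compact subset of the ball. Convexity in (4.2) is a local property. So replacing $\bar\varphi$ by $\tilde\psi-h$ on the ball gives a member of $\mathcal A$ that exceeds $\bar\varphi$ at $y$. This is impossible, and the claim follows.

The claim applies to a dense set of $x\in\Omega$. Since $G$ has a closed graph and $\gamma(W)$ is compact, we can choose
$$q(x)\in G^{-1}(x)\cap\gamma(W)\qquad\text{for every }x\in\Omega .$$

*Step* 4 (*there are no short cycles*). Let $x_1,\dots,x_m\in\Omega$ with $m\le k$, and write $y_i=q(x_i)=\gamma(w_i)$. After reversing the order of the cycle, the inequality to be proved is
$$\Sigma:=\sum_i\langle x_i,y_i-y_{i+1}\rangle\ge0 .$$
If $\operatorname{co}\{w_i\}$ misses $W'$, then $G$ is a subdifferential on an open convex set containing all the $y_i$, and so $\Sigma\ge0$. Otherwise take $z\in W'\cap\operatorname{co}\{w_i\}$. Let $\rho=\operatorname{diam}\{w_i\}$, which we may assume positive. Then $w_i\in B(z,\rho)$ and $2\rho\le r_0$.

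Put $v_i=x_i-H(y_i)$ and $p_i=D\gamma(w_i)^Tv_i$. Since $|v_i|\le3\delta$, Taylor's formula gives
$$\big|\langle v_i,\gamma(w)-y_i\rangle-\langle p_i,w-w_i\rangle\big|\le\tfrac14|w-w_i|^2. \tag{4.5}$$
For $w\in W$ we have $H(\gamma(w))\in G(\gamma(w))$. Monotonicity of $G$ yields
$$\langle v_i,\gamma(w)-y_i\rangle\le2|\gamma(w)-y_i|^2\le4|w-w_i|^2 .$$
Consequently $\langle p_i,w-w_i\rangle\le5|w-w_i|^2$ on $W$.

If $p_i\ne0$, the point $w_i+4\eta\rho\,p_i/|p_i|$ lies in $B(z,2\rho)$, so it is within $2\eta\rho$ of some $w\in W$. For this $w$ we get $2\eta\rho|p_i|\le5(6\eta\rho)^2$. Thus $|p_i|\le90\eta\rho$.

Let $\ell=\sum_i|w_i-w_{i+1}|$, so that $\ell\ge2\rho$. Using (4.5), we obtain
$$\begin{aligned}
\Sigma&=\tfrac12\sum_i|y_i-y_{i+1}|^2+\sum_i\langle V(w_i)-V(z),w_i-w_{i+1}\rangle+\sum_i\langle v_i,y_i-y_{i+1}\rangle\\
&\ge\tfrac14\sum_i|w_i-w_{i+1}|^2-91\eta\rho\ell\ \ge\ \rho\ell\Big(\frac1{2k}-91\eta\Big)\ \ge\ 0 .
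\end{aligned}$$

*Step* 5 (*there is a long cycle*). Suppose that $q$ is cyclically monotone, so that $q(x)\in\partial u(x)$ for a convex function $u$. Let $x,x'\in\Omega$ and $y\in G^{-1}(x)$. Monotonicity of $G^{-1}$ gives
$$u(x')-u(x)=\int_0^1\langle q(x+r(x'-x)),x'-x\rangle\,dr\ge\langle y,x'-x\rangle .$$
Thus $G^{-1}\subset\partial u$ on $\Omega$. It follows that $H$ is cyclically monotone on a neighborhood of $y_*$ in $\gamma(W)$.

Given $a_1,\dots,a_m\in\mathbb R^2$, (4.1) provides points $w_*+sa_i+o(s)$ in $W$. Apply the cyclic inequality to their images under $\gamma$, divide by $s^2$, and let $s\downarrow0$. We find that the linear map
$$D\gamma(w_*)^TD\gamma(w_*)+DV(w_*)$$
is cyclically monotone, and hence symmetric. This contradicts the choice of $w_*$. ∎

**THEOREM 4.2** (area dichotomy). *Let $S\subset\mathbb R^d$ be a Borel set. Consider all admissible fields with values in $S$, over all relatively open convex sets $\Omega\subset\mathbb R^d$. The following assertions are equivalent.*

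(i) *Every orthogonal projection of $S$ onto a two-dimensional subspace has zero area.*

(ii) *Every such field without 2-cycles has a potential.*

(iii) *For every such field without 2-cycles,* (VI) *is solvable on every nonempty compact subset of $Z$.*

(iv) *There is $k\ge2$ such that, for every such field without cycles of length at most $k$,* (VI) *is solvable on every nonempty compact subset of $Z$.*

*If* (i) *fails, then for every $k$ a counterexample to* (iv) *can be chosen independent of $t$, with $\Omega$ a two-dimensional disc.*

*Proof.* Assume (i). Let $P$ be the orthogonal projection onto the direction space of $\Omega$. The fields $q$ and $Pq$ have the same bifunction. A subset of a $C^1$ surface with positive area has a projection of positive area onto a suitable tangent plane. Hence $PS$ is $C^1$-thin, and Theorem 3.1, applied in the affine hull of $\Omega$, gives (ii).

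Proposition 2.3 gives (ii) ⟹ (iii), and (iii) ⟹ (iv) is trivial.

Suppose that (i) fails for a projection $P$ onto a plane $E$. For large $R$, the set $P(S\cap B(0,R))$ has positive area. It is analytic, hence measurable, so it contains a compact set of positive area. Apply Theorem 4.1 to this set in $E$. Lift each value of the resulting map to a point of $S\cap B(0,R)$, which does not change the bifunction. By Remark 2.4, we obtain an admissible field with no cycle of length at most $k$ but with a longer cycle. Problem (VI) has no solution on the set of points of that cycle. ∎

*Remark* 4.3. If only open $\Omega$ are allowed, Theorems 3.1 and 4.1 give
$$S\text{ is }C^1\text{-thin}\ \Longrightarrow\ \text{(ii)}\ \Longrightarrow\ \text{(iii)}\ \Longrightarrow\ \text{(iv)}\ \Longrightarrow\ S\text{ is }C^2\text{-thin}.$$
The two ends coincide when $d=2$, where they say that $S$ is Lebesgue null. They also coincide for countable unions of $C^2$ submanifolds, such as semialgebraic sets, where they say that $\dim S\le1$.

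Finally, let $S=S_1\times\dots\times S_d$ with nonempty Borel factors $S_i\subset\mathbb R$. Both ends then say that at most one factor has positive length. Indeed, under this condition all projections onto coordinate planes are null, and every $C^1$ surface is locally a graph over such a plane. If two factors have positive length, then $S$ meets an affine plane in positive area.

## 5. Applications

### 5.1. Monotone operators

The following corollary replaces finiteness in the Saks–Yu theorem by a condition that is necessary and sufficient for Borel ranges in $\mathbb R^d$.

**COROLLARY 5.1.** *Let $S\subset\mathbb R^d$ be a Borel set.*

(a) *If all planar projections of $S$ have zero area, then every monotone map $T:C\to S$ on a convex set $C\subset\mathbb R^d$ is cyclically monotone.*

(b) *Otherwise, for every $k$, there is a $k$-cyclically monotone map from a two-dimensional disc into $S$ that is not cyclically monotone.*

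*Proof.* Part (b) is contained in Theorem 4.2 and Remark 2.4.

For (a), project onto the direction space of $C$, so that we may assume that $C$ has interior points. On $\operatorname{int}C$ the map $T$ is locally bounded, and hence admissible. Theorem 3.1, Remark 2.4, and (F3) give a lower semicontinuous convex function $u$ with $T(x)\in\partial u(x)$ on $\operatorname{int}C$.

Let $x\in C$, $y\in\operatorname{int}C$, and $0<\theta<1$. Integration along the segment and monotonicity give
$$u(y)-u(x+\theta(y-x))\ge(1-\theta)\langle T(x),y-x\rangle .$$
Letting $\theta\downarrow0$ shows that $u(x)$ is finite and that $u(y)\ge u(x)+\langle T(x),y-x\rangle$. By convexity, this inequality extends along segments to all $y\in C$. Summing it around a cycle proves (a). ∎

### 5.2. Fixed points

A nondecreasing self-map of a compact subset of $\mathbb R$ has a fixed point even when it is discontinuous. The same holds in higher dimensions when the range has zero area.

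**COROLLARY 5.2.** *Let $T$ be as in Corollary* 5.1(a)*. Every nonempty compact set $X\subset C$ with $T(X)\subset X$ contains a fixed point of $T$.*

*Proof.* Take $u$ as in the preceding proof. It is Lipschitz on $X$, because $T(X)$ is bounded. Let $\bar x$ maximize $\varphi=u-\frac12|\cdot|^2$ on $X$. The subgradient inequality gives
$$\varphi(T\bar x)\ge\varphi(\bar x)+\tfrac12|T\bar x-\bar x|^2 ,$$
so $T\bar x=\bar x$. ∎

### 5.3. Demand with indivisible goods

A consumer faces prices $x$ in an open convex set $\Omega\subset\mathbb R^d$ and has wealth $m\in\mathbb R$. She buys a bundle $D(x,m)\in S=S_1\times\dots\times S_d$, where the $S_i\subset\mathbb R$ are nonempty Borel sets. She keeps the money $m-\langle D(x,m),x\rangle$, which may be negative.

Put $q(x,t)=-D(x,-t)$. Then $\Phi(\xi,\xi')$ is the cost, in situation $\xi'$, of the goods and money chosen in situation $\xi$, minus the wealth available in $\xi'$. Thus (1.1) is a cycle of strict revealed preferences, and a potential is the negative of an indirect utility. Condition (3.6) is the weak axiom: if one choice was strictly affordable when another was made, then the latter was unaffordable when the former was made.

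**COROLLARY 5.3.**

(a) *Suppose that at most one $S_i$ has positive length. Let $D$ be bounded and Lipschitz in wealth, locally uniformly in prices. If $D$ has no strict revealed preference cycle of length two, then it has none of any length.*

(b) *Suppose that two of the $S_i$ have positive length. For every $k$, there is a bounded demand on some open ball of prices, independent of wealth, that has a strict cycle but none of length at most $k$.*

(c) *Suppose that $S$ is finite. A nonempty-valued demand correspondence with a closed graph that satisfies* (3.6) *has no strict cycles.*

*Proof.* Parts (a) and (b) follow from Theorems 3.1 and 4.1 and Remark 4.3. Part (c) follows from Theorem 3.5. ∎

Counting money as a good, (a) says that the conclusion of Rose's two-good theorem [18] survives the addition of any number of indivisible goods, under the stated Lipschitz assumption. That assumption makes the demand for the indivisible goods independent of wealth. Part (c) allows wealth effects on those goods when money is the only divisible good.

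## 6. Concluding remarks

For admissible fields with values in a given Borel set, Theorem 4.2 decides how much of cyclic anti-quasimonotonicity has to be checked. Either the two-point condition is enough, or cycles of arbitrarily large length must be examined. In the first case existence follows from the classical Weierstrass theorem, without the closedness of level sets assumed in [13, Corollary 4.9].

Two questions are left open. When $d\ge3$ and only open domains are allowed, our results do not decide the sets that are $C^2$-thin but not $C^1$-thin. We also do not know a single regularity condition in $t$ that would contain both Theorem 3.1 and Theorem 3.5. Example 3.6 shows that some such condition is necessary.
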